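# From the Aubin property to implicit functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Aubin property of a solution mapping permits many solutions and, in general, no continuous choice among them. We show that it nevertheless yields implicit functions. Suppose that the graph lies in a Euclidean space and is definable (for instance, semialgebraic) up to a $C^1$ change of coordinates. Then the Aubin property holds if and only if, through every nearby point of the graph, there passes a randomly chosen solution function whose expected increments satisfy a uniform Lipschitz estimate. If the graph is a Lipschitz manifold in a Euclidean space, the Aubin property yields a deterministic solution function which has bounded variation and is differentiable almost everywhere. For closed mappings from a doubling metric space into a complete one, the Aubin property with Hölder exponent $q<1$ is equivalent to the corresponding estimate in the mean. For $q=1$, this general construction loses a logarithm. The loss is sharp in $c_0$, and a Lipschitz multifunction from $\mathbb R^2$ to $\mathbb R^4$ shows that the first two results fail for general closed graphs.

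**Key words.** Aubin property, implicit functions, generalized equations, randomized iteration schemes, Hölder stability, selections of bounded variation.

**Mathematics Subject Classification 2020.** 49J53, 54C65, 90C31, 03C64.

## 1 Introduction

Our standing assumption is that

$$X \text{ is a complete metric space and } P \text{ is a doubling metric space.} \tag{1.1}$$

Doubling means that each ball can be covered by a bounded number of balls of half its radius. This holds for every subset of $\mathbb R^m$. We consider a multifunction $F:X\rightrightarrows P$ with closed graph and its solution mapping

$$S(p)=\{x\in X\mid p\in F(x)\} \tag{1.2}$$

near a point $\bar z=(\bar p,\bar x)\in\operatorname{gph}S$.

The *Aubin property* $[q]$ says that, near $\bar z$, a solution for $p$ can be turned into a solution for $\pi$ by a step of length at most $L\,d(p,\pi)^q$. Klatte, Kruger and Kummer [14] regard this as a statement of implicit function type and characterize it by the convergence of a descent scheme. Their scheme ends at *some* solution. It does not relate the solutions returned for two neighboring parameters, and a familiar example explains why.

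*Example 1.* Let $P=X=\mathbb C$, $F(x)=x^2/|x|$ and $F(0)=0$. Then $S(p)=\{\pm|p|e^{i\arg(p)/2}\}$ has the Aubin property with $q=1$. No selection of $S$ is continuous on a circle around $0$, so every selection must jump, for instance across a ray. Now draw this ray uniformly at random. It separates $p$ from $p'$ with probability $O(|p-p'|/|p|)$, and the jump has size $O(|p|)$. The resulting random selection $\xi$ therefore satisfies

$$\mathbb E\,|\xi(p)-\xi(p')|\le K|p-p'|. \tag{1.3}$$

Here $\xi(p)$ is always an exact solution, and the random choice is made once for all parameters. Our purpose is to find out how far (1.3) follows from the Aubin property alone. We obtain four results.

1. Let $\operatorname{gph}S\subset\mathbb R^m\times\mathbb R^n$ be definable up to a $C^1$ diffeomorphism. Then the Aubin property is *equivalent* to the existence of random selections satisfying (1.3) through all nearby points of the graph, with uniform constants (Theorem 4.3). This is the main result. It covers all inclusions $p\in f(x)+F_0(x)$ with $f\in C^1$ and $F_0$ closed and semialgebraic.
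2. Let $\operatorname{gph}S\subset\mathbb R^m\times\mathbb R^n$ be a Lipschitz manifold, as it is for any locally Lipschitz equation. Then the Aubin property yields a deterministic selection of bounded variation which is differentiable almost everywhere (Theorem 5.1).
3. Under (1.1) and (1.2) alone, the Hölder version of the first result holds for $0<q<1$. For $q=1$ one obtains the modulus $t\log(1/t)$ (Theorem 3.2 and Corollary 3.3).
4. This logarithm is optimal for $X=c_0$. For $P=\mathbb R^2$ and $X=\mathbb R^4$, the Aubin property of a general closed multifunction implies neither (1.3) nor the existence of a selection of bounded variation (Theorem 6.1).

The selection theorems known to us need further hypotheses or give less. Robinson's theorem [21] assumes strong regularity and thereby local uniqueness; see also [15]. Dontchev [8] obtains a continuous calm selection when the solution sets are locally convex. For one real parameter, Lipschitz selections are classical; see [6]. Semialgebraic mappings with small graphs have analytic branches around *generic* parameters [11], which excludes points like the origin in Example 1. Parusiński and Rainer [20] construct selections of bounded variation for roots of polynomials with smooth coefficients. Closest to (1.3) are the theorems of Fryszkowski [12] and of Bressan and Colombo [4] on decomposable sets. They provide continuity in the mean, but no rate.

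Several of our tools come from elsewhere. Random partitions at all scales go back to Bartal [2], and Lee and Naor [18] use them to extend Lipschitz functions. Lipschitz estimates under shared randomness are studied for graph algorithms in [16]. Further sources are named where they are used.

Section 2 contains two principles for gluing local selections. Section 3 randomizes the descent scheme of [14]. Section 4 proves the main result, and Section 5 treats Lipschitz equations. The counterexamples are in Section 6.

**Notation**

$B(x,r)$ is a closed ball, and $U_\delta=B(\bar p,\delta)\times B(\bar x,\delta)$. The spaces $\mathbb R^d$ and their products carry the Euclidean norm, and $|Q|$ is the Lebesgue measure of a set $Q$. A *rank* is a Lipschitz or Hölder constant.

A *random map* on $D\subset P$ is a jointly measurable map on $\Omega\times D$ with separable range, where $\Omega$ is a probability space. The first argument is suppressed. A *random selection* is a random map with $\xi(p)\in S(p)$ for every $p\in D$ and every outcome. It has *mean rank* $K$ if $\mathbb E\,d(\xi(p),\xi(p'))\le K\,d(p,p')$ for all $p,p'\in D$.

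## 2 Some principles of random gluing

### 2.1 Random rounding

The first lemma rounds each point to a countable net, with a precision $t$ that may vary. The proof uses the exponential clocks of [5].

**Lemma 2.1.** *There is $\kappa\ge1$, depending only on the doubling constant of $P$, with the following property. Let $D\subset P$, let $t:D\to[0,\infty)$ be Lipschitz with rank $1/4$, and put $D_+=\{t>0\}$. Then there are a countable set $\mathcal N\subset D_+$ and a random map $c:D_+\to\mathcal N$ such that*

$$d(p,c(p))\le t(c(p)),\qquad \Pr[c(p)\ne c(p')]\le\kappa\,\frac{d(p,p')}{t(p)}\qquad\forall p,p'\in D_+ .$$

*Proof.* Let $\mathcal N\subset D_+$ be maximal with $d(a,b)\ge(t(a)+t(b))/8$ for distinct $a,b\in\mathcal N$. It is countable because $P$ is separable. Put $w_a(p)=\max\{t(a)-d(p,a),0\}$.

If $w_a(p)>0$, then $\frac45t(p)\le t(a)\le\frac43t(p)$. All such $a$ lie in $B(p,\frac43t(p))$ and are at least $t(p)/5$ apart. Hence their number is at most some $M$ depending only on the doubling constant. By maximality, some $a\in\mathcal N$ satisfies $d(p,a)<(t(a)+t(p))/8$, and thus $d(p,a)\le t(a)/2$. Consequently $\sum_aw_a(p)\ge\frac25t(p)$.

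Take independent standard exponential variables $E_a$. Let $c(p)$ minimize $E_a/w_a(p)$ over those $a$ with $w_a(p)>0$, ties being broken by an enumeration of $\mathcal N$. The first assertion is then clear.

Write $\alpha_a=w_a(p)$ and $\beta_a=w_a(p')$. If both are positive, conditioning on $E_a$ gives

$$\Pr[c(p)=c(p')=a]=\Big(\sum_b\max\Big\{\frac{\alpha_b}{\alpha_a},\frac{\beta_b}{\beta_a}\Big\}\Big)^{-1}\ge\frac{\min\{\alpha_a,\beta_a\}}{\sum_b\max\{\alpha_b,\beta_b\}} .$$

Summing over $a$, we obtain

$$\Pr[c(p)\ne c(p')]\le\frac{\sum_b|\alpha_b-\beta_b|}{\sum_b\alpha_b}\le\frac{2M\,d(p,p')}{\frac25t(p)} .$$

So $\kappa=5M$ works. □

### 2.2 Gluing along a Lipschitz function

**Lemma 2.2.** *Let $D$ and $t$ be as in Lemma 2.1. Let $g:D\to X$ be Lipschitz with rank $K$, and let $g(p)\in S(p)$ whenever $t(p)=0$. Suppose that for each $a\in D_+$ there is a random selection $\xi_a$ on $D\cap B(a,t(a))$ with mean rank $K'$ and with all values in $B(g(a),Kt(a))$.*

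*Then there is a random selection $\xi$ on $D$ with mean rank $K'+8\kappa K$. It equals $g$ where $t=0$, and each of its other values has the form $\xi(p)=\xi_a(p)$ with $d(p,a)\le t(a)$.*

*Proof.* Take $c$ from Lemma 2.1, independent of the countably many $\xi_a$, $a\in\mathcal N$. Put $\xi(p)=\xi_{c(p)}(p)$ on $D_+$ and $\xi=g$ elsewhere. Since $t(c(p))\le\frac43t(p)$ on $D_+$, we have $d(\xi(p),g(p))\le3Kt(p)$ on all of $D$.

Let $h=d(p,p')$ and $t(p)\le t(p')$. For every outcome,

$$d(\xi(p),\xi(p'))\le Kh+3K\big(t(p)+t(p')\big)\le2Kh+6Kt(p). \tag{2.1}$$

This settles the case $t(p)=0$. Otherwise, the event $c(p)=c(p')$ contributes at most $K'h$ to the expectation, by independence. By (2.1) and Lemma 2.1, its complement contributes at most $2Kh+6\kappa Kh$. □

## 3 Hölder type stability

### 3.1 Stability properties

**Definition 1.** Let $0<q\le1$ and $\mu:[0,\infty)\to[0,\infty)$.

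(D1) $S$ has the *Aubin property* $[q]$ at $\bar z$ if there are $\delta,L>0$ such that, for all $(p,x)\in\operatorname{gph}S\cap U_\delta$ and $\pi\in B(\bar p,\delta)$, some $x'\in S(\pi)$ satisfies $d(x',x)\le L\,d(p,\pi)^q$. We omit $[q]$ if $q=1$.

(D2) $S$ has *random implicit functions with modulus* $\mu$ at $\bar z$ if there are $\delta,K>0$ such that each $(p_0,x_0)\in\operatorname{gph}S\cap U_\delta$ admits a random selection $\xi$ on $B(\bar p,\delta)$ with $\xi(p_0)\equiv x_0$ and

$$\mathbb E\,d(\xi(p),\xi(p'))\le K\mu(d(p,p'))\qquad\forall p,p'\in B(\bar p,\delta).$$

**Remark 3.1.** (D2) with $\mu(t)=t^q$ implies (D1) with $L=K$. Indeed, for some outcome, $d(\xi(\pi),x_0)$ does not exceed its expectation.

### 3.2 Descent steps with rounded targets

Let $\lambda\in(0,1)$ and $\delta>0$. A *step rule* $T$ assigns to each $(p,x)\in\operatorname{gph}S\cap U_\delta$ and $\pi\in B(\bar p,\delta)$ a point $(p',x')=T(p,x,\pi)\in\operatorname{gph}S$ with

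$$\lambda\,d(x',x)\le d(p,\pi)^q,\qquad d(p',\pi)\le(1-\lambda)\,d(p,\pi). \tag{3.1}$$

These are the steps of Procedure S2 in [14]. Under (D1) a step rule exists: take $p'=\pi$ and $\lambda\le1/L$. We require neither continuity nor measurability of $T$.

Put $\theta=1-\lambda/2$ and $C_0=2^q/(\lambda(1-\theta^q))$. Fix $r\in(0,1]$ with $2r\le\delta$ and $C_0r^q\le\delta/2$, and let

$$D=B(\bar p,r/2),\qquad r_k=\theta^kr,\qquad t_k=\lambda r_k/8 .$$

Let $c_0,c_1,\dots$ be independent random maps on $D$, where $c_k$ is given by Lemma 2.1 for $t\equiv t_k$.

**Procedure R.** Let $(p_0,x_0)\in\operatorname{gph}S\cap U_{r/2}$ and $\pi\in D$. For $k\ge0$, put $\pi_k=p_0$ if $d(c_k(\pi),p_0)\le t_k$, and $\pi_k=c_k(\pi)$ otherwise. Then set

$$(p_{k+1},x_{k+1})=T(p_k,x_k,\pi_k).$$

**Theorem 3.2.** *For every step rule and every outcome, Procedure R is well defined and $x_k$ converges to some $\xi(\pi)\in S(\pi)$. The limit is a random selection with $\xi(p_0)\equiv x_0$. For $\pi,\pi'\in D$ and $h=d(\pi,\pi')>0$,*

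$$\mathbb E\,d(\xi(\pi),\xi(\pi'))\le\begin{cases}Kh^q&\text{if }q<1,\\ Kh\,(1+\log(1/h))&\text{if }q=1,\end{cases}$$

*where $K$ depends only on $q,\lambda,\kappa$.*

*Proof.* We have $\pi_k\in D$ and $d(\pi_k,\pi)\le2t_k$. If $(p_k,x_k)\in U_\delta$ and $d(p_k,\pi)\le r_k$, then (3.1) gives

$$d(p_{k+1},\pi)\le(1-\lambda)r_k+4t_k=r_{k+1},\qquad d(x_{k+1},x_k)\le\lambda^{-1}(2r_k)^q .$$

By induction and the choice of $r$, all iterates stay in $U_\delta$. Completeness gives a limit $\xi(\pi)$ with $d(\xi(\pi),x_k)\le C_0r_k^q$, and closedness gives $\xi(\pi)\in S(\pi)$. If $\pi=p_0$, then $\pi_k=p_0$ for all $k$, and (3.1) forces the sequence to be constant.

The iterate $x_k$ is a function of the countably valued vector $(c_0(\pi),\dots,c_{k-1}(\pi))$. Hence $\xi$ is a random map. Moreover, if $k$ is the first index with $c_k(\pi)\ne c_k(\pi')$, the two runs share $x_k$, so their limits are at most $2C_0r_k^q$ apart. Therefore

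$$\mathbb E\,d(\xi(\pi),\xi(\pi'))\le2C_0\sum_{k\ge0}r_k^q\min\Big\{1,\frac{8\kappa h}{\lambda r_k}\Big\}.$$

The terms with $r_k<h$ sum to at most $h^q/(1-\theta^q)$. The others sum to at most $(8\kappa/\lambda)\,h\sum_{r_k\ge h}r_k^{q-1}$. For $q<1$, the last sum is at most $h^{q-1}/(1-\theta^{1-q})$. For $q=1$, it is at most $1+\log(1/h)/\log(1/\theta)$. □

Together with Remark 3.1, this gives the following characterization.

**Corollary 3.3.** *Suppose (1.1), (1.2) and $0<q<1$. Then $S$ has the Aubin property $[q]$ at $\bar z$ if and only if it has random implicit functions with modulus $t^q$ at $\bar z$.*

## 4 Lipschitz stability for tame graphs

For $q=1$, Procedure R pays the same amount at every scale. We now show that, for a tame graph, it suffices to pay once for each stratum. In this section $P=\mathbb R^m$ and $X=\mathbb R^n$.

### 4.1 Flat stratifications

"Definable" refers to a fixed o-minimal structure on the real field [10]; the reader may think of semialgebraic sets. We call $S$ *tame* at $\bar z$ if a $C^1$ diffeomorphism, defined near $\bar z$, maps a relative neighborhood of $\bar z$ in $\operatorname{gph}S$ onto a definable set.

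**Definition 2.** A set $G\subset\mathbb R^d$ is *$\varepsilon$-stratified* if it is a disjoint union of sets $A_1,\dots,A_N$, called strata, with the following property. Whenever $b\in A_i$ and $B(b,8\rho)$ misses $A_1\cup\dots\cup A_{i-1}$, there are a linear subspace $V$ and a map $\varphi:V\cap B(0,2\rho)\to\mathbb R^d$, Lipschitz with rank $\varepsilon$, such that $\varphi(0)=0$ and

$$A_i\cap B(b,\rho)\ \subset\ \{b+u+\varphi(u)\mid u\in V\cap B(0,2\rho)\}\ \subset\ A_i . \tag{4.1}$$

Decompositions into almost flat pieces are standard; see Kurdyka [17]. We include a proof of the version that we need.

**Lemma 4.1.** *If $S$ is tame at $\bar z$ and $0<\varepsilon\le1$, then $\operatorname{gph}S$ coincides near $\bar z$ with an $\varepsilon$-stratified set.*

*Proof.* Put $\eta=\varepsilon/3$ and $d=m+n$.

*Step 1.* Every compact definable $E\subset\mathbb R^d$ is a disjoint union of sets $E_1,\dots,E_N$ such that

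- each $E_1\cup\dots\cup E_i$ is closed;
- each $E_i$ is the graph of a $C^1$ map $\varphi_i:O_i\to V_i^\perp$ with $\|D\varphi_i\|\le\eta$, where $O_i$ is open in a subspace $V_i$.

We use induction on $k=\dim E$. For $k=0$ the set is finite. For $k>0$, let $R$ be the set of points near which $E$ is a $k$-dimensional $C^1$ manifold. It is definable, and $\dim(E\setminus R)<k$.

By compactness of the Grassmannian, $R$ splits into finitely many definable sets on each of which all tangent spaces are graphs of linear maps of norm at most $\eta$ over one subspace. On such a set, the orthogonal projection onto that subspace has discrete fibers. By definability they have bounded finite cardinality. Ordering each fiber lexicographically, we split further so that the projection is injective on each piece.

Now replace each piece by its interior relative to $E$. This discards a set of dimension less than $k$ [10, Chapter 4]. The remaining pieces are open in $E$ and are graphs of the required kind. Their complement in $E$ is compact, definable and of smaller dimension. We decompose it by induction and list its pieces first.

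*Step 2.* After an affine transformation of the definable set, the inverse of the given diffeomorphism fixes $\bar z$ and has the identity as its derivative there. Near $\bar z$, it then differs from the identity by a map of Lipschitz rank $\eta$. Extend this difference to $\mathbb R^d$ by Kirszbraun's theorem. We obtain a homeomorphism $\Phi$ of $\mathbb R^d$ and a compact definable $E$ such that $\Phi-\mathrm{id}$ has rank $\eta$ and $\Phi(E)=\operatorname{gph}S$ near $\bar z$. Both $\Phi$ and $\Phi^{-1}$ have rank $2$. Put $A_i=\Phi(E_i)$.

Let $b$ and $\rho$ be as in Definition 2, and write $\Phi^{-1}(b)=v+\varphi_i(v)$. The ball of radius $4\rho$ around this point misses $E_1\cup\dots\cup E_{i-1}$, so its intersection with $E_i$ is closed. Lifting segments that start at $v$ to $E_i$, we see that $O_i$ contains $V_i\cap B(v,2\rho)$. On this ball $\varphi_i$ has rank $\eta$. Hence

$$\varphi(u)=\Phi\big(v+u+\varphi_i(v+u)\big)-b-u$$

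has rank $3\eta$ and satisfies the second inclusion in (4.1). The first inclusion holds because $\Phi^{-1}$ has rank $2$ and $E_i$ is a graph over $O_i$. □

### 4.2 The implicit function theorem

**Proposition 4.2.** *Let $S$ have the Aubin property at $\bar z$ with rank $L$. Put $\ell=L+2$ and $\varepsilon=1/(16\ell)$. Suppose that $\operatorname{gph}S$ coincides near $\bar z$ with an $\varepsilon$-stratified set $G$ having $N$ strata. Then (D2) holds with $\mu(t)=t$ and $K\le C\ell^3N$, where $C$ depends only on $m$. In addition, $|\xi(p)-x_0|\le\ell|p-p_0|$ for every outcome.*

The idea is to solve the inclusion along the first stratum in sight, in all parameter directions which that stratum covers well. We then glue in balls that avoid this stratum.

*Proof.* Choose $U=U_\delta$ on which (D1) holds and on which $G$ coincides with $\operatorname{gph}S$. Put $\Lambda=640\ell^2$ and $K_0=2\ell\Lambda$. We prove the following by induction on $j$.

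$(H_j)$ *Let $z=(p,x)\in G$ and $r>0$. If $B(z,\Lambda r)\subset U$ and this ball meets at most $j$ strata, then there is a random selection on $D=B(p,r)$ with values in $B(x,\Lambda r)$ and with mean rank $8\kappa K_0j$.*

$(H_0)$ is vacuous, since $z$ belongs to a stratum. Assume $(H_{j-1})$, and let $z$ and $r$ be as in $(H_j)$.

*Case 1: $B(z,\ell r)$ meets at most $j-1$ strata.* Put $g\equiv x$ and $t\equiv r/\Lambda$. For $a\in D$, choose $x_a\in S(a)$ with $|x_a-x|\le Lr$. The ball of radius $\Lambda t=r$ around $(a,x_a)$ lies in $B(z,\ell r)$. Thus $(H_{j-1})$ gives a random selection $\xi_a$ on $B(a,t)$ with values in $B(x,\ell r)\subset B(x,K_0t)$. Lemma 2.2 now yields the assertion.

*Case 2: $B(z,\ell r)$ meets $j$ strata.* These are all the strata that meet $B(z,\Lambda r)$. Let $A$ be the one with the smallest index, and take $b\in A\cap B(z,\ell r)$. With $\rho=40\ell^2r$, we have $B(b,8\rho)\subset B(z,\Lambda r)$. So Definition 2 provides $V$ and $\varphi$. Translate the coordinates so that $b=0$. Then $|a|\le2\ell r$ for all $a\in D$.

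*(a) Splitting the parameter space.* Let $\Pi:\mathbb R^m\times\mathbb R^n\to\mathbb R^m$ be the projection. By the singular value decomposition, $V$ has an orthonormal basis whose images under $\Pi$ are mutually orthogonal. Let $V_1$ be spanned by those basis vectors whose images have length at least $2\varepsilon$, and put $W=\Pi V_1$. Write $\Pi=\Pi_1+\Pi_2$, where $\Pi_1$ maps into $W$ and $\Pi_2$ into $W^\perp$. Then $\Pi:V_1\to W$ has an inverse $J$, and

$$\|J\|\le\frac1{2\varepsilon},\qquad \Pi_2V_1=\{0\},\qquad|\Pi_2u|\le2\varepsilon|u|\quad\forall u\in V. \tag{4.2}$$

*(b) Solving along $A$.* For $a\in\mathbb R^m$ with $|a|\le2\ell r$, let $a_W$ be its orthogonal projection onto $W$. The map $u\mapsto J(a_W-\Pi_1\varphi(u))$ is a contraction of $V_1\cap B(0,32\ell^2r)$ into itself, with rank $1/2$. Its fixed point $u(a)$ satisfies $u(0)=0$ and is Lipschitz in $a$ with rank $1/\varepsilon$. Put

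$$s(a)=u(a)+\varphi(u(a))\in A,\qquad e(a)=|a-\Pi s(a)|,$$

and let $g(a)$ be the $\mathbb R^n$-component of $s(a)$. The maps $s$ and $g$ have rank $17\ell\le K_0$.

Since $\Pi_1s(a)=a_W$, we have

$$a-\Pi s(a)=(a-a_W)-\Pi_2\varphi(u(a))\in W^\perp . \tag{4.3}$$

Hence $e$ has rank $2$. As $s(0)=0$ and $e(0)=0$, it follows that

$$|s(a)|\le34\ell^2r,\qquad e(a)\le4\ell r\qquad\forall a\in D. \tag{4.4}$$

In particular $s(a)\in\operatorname{gph}S\cap U$, and $g(a)\in S(a)$ whenever $e(a)=0$.

*(c) Leaving $A$.* Let $a\in D$ and $e=e(a)>0$. The Aubin property, applied at $s(a)$, gives $x_a\in S(a)$ with $|x_a-g(a)|\le Le$. Put $z_a=(a,x_a)$. By (4.4),

$$B(z_a,e/2)\subset B(s(a),\ell e)\subset B(0,\rho)\subset B(z,\Lambda r). \tag{4.5}$$

We claim that $B(z_a,e/2)$ misses $A$. Suppose it contains $y\in A$. By (4.1) and (4.5), $y=u'+\varphi(u')$ with $u'\in V$, and

$$|u'-u(a)|\le2|y-s(a)|\le2\ell e .$$

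So (4.2) gives $|\Pi_2(y-s(a))|\le3\varepsilon\cdot2\ell e=\frac38e$. On the other hand, $|\Pi_2(z_a-s(a))|=e$ by (4.3), and therefore $|\Pi_2(y-s(a))|\ge\frac12e$. This contradiction proves the claim.

*(d) Gluing.* Put $t=e/(2\Lambda)$, a function of rank at most $1/4$. If $t(a)>0$, the ball $B(z_a,\Lambda t(a))$ meets at most $j-1$ strata by (c). Thus $(H_{j-1})$ gives a random selection $\xi_a$ on $B(a,t(a))$ with values in

$$B(x_a,e(a)/2)\subset B(g(a),K_0t(a)).$$

Lemma 2.2 yields a random selection on $D$ with mean rank $8\kappa K_0j$. By (4.4) and (4.5), its values lie in $B(x,\Lambda r)$. This proves $(H_j)$.

Finally, let $\delta'=\delta/(2\ell+1)$, $D=B(\bar p,\delta')$ and $(p_0,x_0)\in\operatorname{gph}S\cap U_{\delta'}$. Put $g\equiv x_0$ and $t(a)=|a-p_0|/\Lambda$. For $a\in D\setminus\{p_0\}$, choose $x_a\in S(a)$ with $|x_a-x_0|\le L|a-p_0|$. The ball of radius $\Lambda t(a)$ around $(a,x_a)$ lies in $U$. So $(H_N)$ gives $\xi_a$ on $B(a,t(a))$ with

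$$|\xi_a-x_0|\le(L+1)|a-p_0|\le K_0t(a).$$

Lemma 2.2 gives a random selection $\xi$ on $D$ with $\xi(p_0)\equiv x_0$ and mean rank $8\kappa K_0(N+1)$. If $|p-a|\le t(a)$, then $(L+1)|a-p_0|\le\ell|p-p_0|$, which proves the last assertion. □

Lemma 4.1, Proposition 4.2 and Remark 3.1 give the main result.

**Theorem 4.3.** *Let $S:\mathbb R^m\rightrightarrows\mathbb R^n$ be closed and tame at $\bar z$. Then $S$ has the Aubin property at $\bar z$ if and only if it has random implicit functions with modulus $\mu(t)=t$ at $\bar z$.*

**Comments.**

(a) Let $F=f+F_0$ with $f\in C^1$ and $F_0$ closed and definable. Then $S$ is tame, by the diffeomorphism $(p,x)\mapsto(p-f(x),x)$. This includes constraints $f(x)-p\in C$ with any closed semialgebraic set $C$, such as complementarity, disjunctive and rank constraints. For variational inequalities over convex polyhedra, the Aubin property already implies local uniqueness [9]. The theorem is of interest where no such implication holds.

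(b) The implicit function is an ordinary Lipschitz map into $L^1(\Omega;\mathbb R^n)$. In particular, $p\mapsto\mathbb E\,\psi(\xi(p))$ is Lipschitz for each Lipschitz function $\psi$. Along any fixed sequence of parameters, the expected total movement of the solution is at most $K$ times that of the parameter. Yet the solution depends only on the current parameter, not on the route taken.

(c) The first moment cannot be replaced by a higher one. In Example 1, take $k\ge3$ equally spaced points on the circle $|p|=r$. Every selection has an increment of size at least $r$ between two consecutive ones. An estimate $\mathbb E|\xi(p)-\xi(p')|^s\le K|p-p'|^s$ would give $r^s\le Kk(2\pi r/k)^s$ for all such $k$. This is impossible for $s>1$.

## 5 Lipschitz equations

Again let $P=\mathbb R^m$ and $X=\mathbb R^n$. We call $\operatorname{gph}S$ a *Lipschitz manifold* near $\bar z$ if some relative neighborhood of $\bar z$ in it is a bi-Lipschitz image of an open Euclidean ball. This holds if $F$ is a locally Lipschitz function. By Minty's parametrization, it also holds if $m=n$ and $F$ is the sum of such a function and a maximal monotone operator.

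**Theorem 5.1.** *Let $S$ have the Aubin property at $\bar z$, and let $\operatorname{gph}S$ be a Lipschitz manifold near $\bar z$. Then there are a cube $Q_0$ centered at $\bar p$ and a constant $C$ such that each $(p_0,x_0)\in\operatorname{gph}S$ near $\bar z$ admits a selection $\xi$ of $S$ on $Q_0$ with the following properties.*

*(i) $|\xi(p)-x_0|\le C|p-p_0|$ for all $p\in Q_0$.*

*(ii) $\xi$ has bounded variation, with total variation at most $C|Q_0|$.*

*(iii) $\xi$ is differentiable almost everywhere, with $\|D\xi\|\le C$.*

### 5.1 Lipschitz selections on large sets

We use two known theorems. The first is due to Bates, Johnson, Lindenstrauss, Preiss and Schechtman [3], the second to David [7] and Jones [13].

(AA) For all $n,m$ and $\gamma>0$ there is $c>0$ such that each map $B(x,r)\subset\mathbb R^n\to\mathbb R^m$ of Lipschitz rank $1$ differs by at most $\gamma\rho$ from an affine map on some ball $B(y,\rho)\subset B(x,r)$ with $\rho\ge cr$.

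(BP) For all $m$ and $\gamma>0$ there is $c>0$ with the following property. If $f:[0,1]^m\to\mathbb R^m$ has Lipschitz rank $1$ and its image has measure at least $\gamma$, then $|f(y)-f(y')|\ge c|y-y'|$ on some compact set of measure at least $c$.

**Lemma 5.2.** *Let $f:\mathbb R^n\to\mathbb R^m$ be Lipschitz near $\bar x$, and let $S=f^{-1}$ have the Aubin property at $\bar z$. Then there are $\eta,K>0$ with the following property. For each $(p,x)\in\operatorname{gph}S$ near $\bar z$ and each sufficiently small cube $Q$ with center $p$ and side $s$, there are a compact set $Z\subset\operatorname{int}Q$ and a map $g:\mathbb R^m\to\mathbb R^n$ of Lipschitz rank $K$ such that*

$$|Z|\ge\eta|Q|,\qquad f\circ g=\mathrm{id}\ \text{ on }Z,\qquad|g-x|\le Ks\ \text{ on }Q.$$

*Proof.* Let $\beta$ and $L$ be the ranks of $f$ and $S$, and put $r=s/(8\beta\sqrt m)$. By (AA), there are a ball $B(y,\rho)\subset B(x,r)$ with $\rho\ge cr$, a vector $b$ and a linear map $A$ such that

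$$|f(y+u)-b-Au|\le\rho/(4L)\qquad\text{for }|u|\le\rho .$$

As in [3], $A$ inherits surjectivity from $f$. Indeed, for a unit vector $v$, the Aubin property gives $u$ with $|u|\le\rho$ and $f(y+u)=f(y)+\rho v/L$. Then $\langle v,Au\rangle\ge\rho/(2L)$, and so $|A^Tv|\ge1/(2L)$. Hence the restriction of $A$ to $V=(\ker A)^\perp$ has an inverse $J:\mathbb R^m\to V$ with $\|J\|\le2L$.

For $|\pi-b|\le\rho/(4L)$, the map $u\mapsto J(\pi-f(y+u)+Au)$ sends $V\cap B(0,\rho)$ into itself. By Brouwer's theorem it has a fixed point, and this solves $f(y+u)=\pi$.

Let $I\subset y+V$ be an $m$-dimensional cube with center $y$ and side $2\rho$. By the preceding paragraph and the choice of $r$,

$$B(b,\rho/(4L))\subset f(I)\subset B(p,s/4).$$

By (BP), $f$ is bi-Lipschitz on a compact set $E\subset I$ that fills a fixed proportion of $I$. All constants depend only on $n,m,\beta,L$. Take $Z=f(E)$, and let $g$ be a Kirszbraun extension of $(f|_E)^{-1}$. □

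### 5.2 Proof of Theorem 5.1

By Stepanov's theorem, (iii) follows from

$$\limsup_{p'\to p}\frac{|\xi(p')-\xi(p)|}{|p'-p|}\le C\qquad\text{for almost all }p. \tag{5.1}$$

Let $(f,\chi)$ be a bi-Lipschitz parametrization of $\operatorname{gph}S$ near $\bar z$. Then $f^{-1}$ has the Aubin property at the corresponding point. Composition with $\chi$ turns selections of $f^{-1}$ into selections of $S$ and preserves (i), (ii) and (5.1) up to constants. We may therefore assume $S=f^{-1}$.

*Construction.* We define generations of half-open cubes $Q$, with sides $s(Q)$. Each carries a nonempty compact set $Z_Q\subset Q$ and a map $g_Q$ of rank $K$ which is a selection on $Z_Q$. Generation $0$ consists of a small cube $Q_0$, with $Z_{Q_0}=\{p_0\}$ and $g_{Q_0}\equiv x_0$.

The children of $Q$ are its maximal dyadic subcubes $Q'$ with $\operatorname{dist}(Q',Z_Q)\ge s(Q')$. They partition $Q\setminus Z_Q$. By maximality, the center of $Q'$ lies within $4\sqrt m\,s(Q')$ of some $\zeta\in Z_Q$. The Aubin property gives a solution for this center within $4L\sqrt m\,s(Q')$ of $g_Q(\zeta)$. Lemma 5.2, applied to that solution, provides $Z_{Q'}$ and $g_{Q'}$. With a constant $C_1$ depending only on $m,L,K$, we have

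$$|g_{Q'}-g_Q|\le C_1s(Q')\quad\text{on }Q'. \tag{5.2}$$

The sides at least halve in each generation. So, by (5.2), all solutions used stay within a fixed multiple of $s(Q_0)$ from $x_0$. For small $Q_0$ and $(p_0,x_0)$ near $\bar z$, every application of the Aubin property and of Lemma 5.2 is therefore legitimate.

Define

$$\xi=x_0+\sum_{Q'}\mathbf 1_{Q'}\,(g_{Q'}-g_Q), \tag{5.3}$$

where $Q'$ runs through all generations $k\ge1$ and $Q$ is its parent. By (5.2), the sum over the generations converges uniformly. On $Z_Q$ we have $\xi=g_Q$. Any point $p$ outside all $Z_Q$ lies in an infinite nested sequence of cubes, and $(p,\xi(p))$ is then a limit of points $(\zeta,g_Q(\zeta))$ with $\zeta\in Z_Q$. Thus $\xi$ is a selection on all of $Q_0$.

*Estimates.* The cubes of generation $k\ge1$ have total measure at most $(1-\eta)^{k-1}|Q_0|$. The term of (5.3) belonging to $Q'$ has Lipschitz rank $2K$ inside $Q'$ and jumps by at most $C_1s(Q')$ across its boundary. Its total variation is therefore at most a constant times $|Q'|$. Summation proves (ii).

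If $p'$ lies in a child $Q'$ of $Q$, then (5.2) gives

$$|\xi(p')-g_Q(p')|\le2C_1s(Q')\le2C_1\operatorname{dist}(p',Z_Q).$$

Hence $|\xi(p')-\xi(p)|\le(2C_1+K)|p'-p|$ for all $p\in Z_Q$ and $p'\in Q$. For $Q=Q_0$ this is (i). Almost every $p$ lies in some $Z_Q\subset\operatorname{int}Q$, so (5.1) follows as well. □

## 6 General closed multifunctions

A multifunction with nonempty compact values that is Lipschitz in the Hausdorff metric is closed and has the Aubin property at every point of its graph. We call such a multifunction *Lipschitz*.

**Theorem 6.1.** *In each of the cases*

*(i) $X=c_0$ and $\sigma(h)=\log(1/h)$,*

*(ii) $X=\mathbb R^4$ and $\sigma(h)=\sqrt{\log(1/h)}\,/\log\log(1/h)$,*

*there are a Lipschitz multifunction $S:\mathbb R^2\rightrightarrows X$ and $c>0$ such that every random selection $\xi$ on a nonempty open set satisfies*

$$\sup_{|p-p'|=h}\mathbb E\,\|\xi(p)-\xi(p')\|\ge c\,h\,\sigma(h)\qquad\text{for all small }h>0 .$$

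*In case (ii), no selection of $S$ has bounded variation on any nonempty open set.*

We place the branch point of Example 1 at all scales. Iterated branched double covers were used by Schioppa [22] to construct unrectifiable currents. Adding perturbations in orthogonal directions is Nash's device [19]. The final count resembles the lower bound for grids in [1].

*Proof. Step 1: a building block.* Let $I=[-\frac12,\frac12]^2$. Let $v_1,\dots,v_4$ be the corners of $[-\frac14,\frac14]^2$ in cyclic order, and put $v_5=v_1$. Triangulate $I$ by the four triangles $0v_jv_{j+1}$ and by halving each of the four trapezoids between the two squares along a diagonal. Put $w_j=e^{i\pi j/4}\in\mathbb C=\mathbb R^2$, so that $w_5=-w_1$.

Each triangle has among its vertices either one point $v_j$ or two points $v_j,v_{j+1}$, with $1\le j\le4$. On the triangle, let $\tau$ be the affine map with the corresponding values $w_j$ (and $w_{j+1}$) at these vertices and with value $0$ at the others. On common edges these maps agree up to sign. So the pair $\pm\tau$ is well defined on $I$, and:

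- $|\tau|\le1$, and $\tau=0$ on $\partial I$;
- for some $\gamma>0$, $|\tau(p)|$ is at least $\gamma$ times the distance from $p$ to the edges of the triangulation;
- on the ring $\frac18\le\|p\|_\infty\le\frac14$ we have $|\tau|\ge\frac12\cos\frac\pi8>0.45$, and continuation once around the ring changes $\tau$ into $-\tau$.

*Step 2: the multifunction.* In case (i), put $a_k=1$ and use the equivalent norm on $c_0$ given by the supremum of the Euclidean norms of successive coordinate pairs. In case (ii), put $a_k=1/(\sqrt k\log(k+1))$. Let $M\ge11$ be an integer, to be fixed below, and put $r_k=M^{-k}$ and $b_k=a_kr_k$.

The squares of *level* $k$ are those of the grid $r_k\mathbb Z^2$. Each carries a scaled copy of the triangulation. Let $\Gamma_k$ be the union of all edges of levels $1,\dots,k$, with $\Gamma_0=\emptyset$. A square $Q$ of level $k$ is *active* if $\operatorname{dist}(Q,\Gamma_{k-1})\ge4r_k/\gamma$.

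Starting from $S_0\equiv\{0\}$, we define continuous multifunctions $S_k$ which consist of finitely many affine branches on each component of $\mathbb R^2\setminus\Gamma_k$. Outside the active squares of level $k$, put $S_k=S_{k-1}$. On an active square with center $p_Q$, replace each branch $A$ of $S_{k-1}$ by

$$A(p)\pm b_k\,\nu_A\,\tau\big((p-p_Q)/r_k\big). \tag{6.1}$$

Here $\nu_A:\mathbb R^2\to X$ is a linear isometry. In case (i) it maps onto the $k$-th coordinate pair. In case (ii) its range is orthogonal to the range of $DA$.

Let $\beta=\max\|D\tau\|$. The derivatives of all branches are bounded by $L=\beta$ in case (i), and by $L=\beta(\sum a_k^2)^{1/2}<\infty$ in case (ii). Thus every $S_k$ is Lipschitz with rank $L$. The Hausdorff distance between $S_k(p)$ and $S_{k-1}(p)$ is at most $b_k$. So the $S_k$ converge to a Lipschitz multifunction $S$, and $S(p)$ is within $b_k/10$ of $S_k(p)$.

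*Step 3: separation of branches.* Let $p$ lie in an active square of level $k$. We claim that different branches of $S_{k-1}$ are at least $4b_k$ apart at $p$.

Let $j<k$ be the first level at which their signs in (6.1) differ. Let $i\in(j,k]$ be the next level at which $p$ lies in an active square. Then $\operatorname{dist}(p,\Gamma_j)\ge4r_i/\gamma$. So the two branches were at least $8a_jr_i\ge8b_i$ apart at level $j$. Later levels move each of them by at most $2b_i$. This leaves a distance of at least $4b_i\ge4b_k$.

Consequently, on the ring of an active square of level $k$, the points of $S_k(p)$ are at least $0.9\,b_k$ apart.

*Step 4: jumps.* Consider a lattice $y+h\mathbb Z^2$ and a level $k$ with

$$h\le\min\{b_k/(10L),\ r_k/100\}. \tag{6.2}$$

The ring of an active square of level $k$ contains at least $r_k/(16h)$ disjoint lattice cycles which surround the center once. We claim that, on each of them, every selection $\xi$ of $S$ has an increment of size at least $b_k/2$.

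Suppose not. Let $x(p)\in S_k(p)$ be the point within $b_k/10$ of $\xi(p)$. Along a lattice edge $pp'$, the continuation of $x(p)$ moves by at most $b_k/10$. It therefore ends within $0.8\,b_k$ of $x(p')$, and by Step 3 it equals $x(p')$. Thus continuation around the cycle returns to its starting point. This contradicts the change of sign in Step 1.

*Step 5: counting.* Let $Q_0$ be a square of some level $k_0$ inside the given open set. Inactive squares of level $k$ lie within $(4/\gamma+2)r_k$ of $\Gamma_{k-1}$. Their area in $Q_0$ is therefore at most

$$C|Q_0|\sum_{k_0<j<k}\frac{r_k}{r_j}+Ck_0r_k\le\frac{C|Q_0|}{M-1}+Ck_0r_k,$$

with an absolute constant $C$. Fix $M\ge\max\{11,4C+1\}$. Then there is $k_1>k_0$ such that, for all $k\ge k_1$, at least half of the squares of level $k$ in $Q_0$ are active.

Let $\mathcal K(h)$ be the set of all $k\ge k_1$ that satisfy (6.2). By Step 4, for each $k\in\mathcal K(h)$, at least $|Q_0|/(32r_kh)$ lattice edges in $Q_0$ carry an increment of size at least $b_k/2$. For any $\Delta\ge0$, the sum of all $b_k\le2\Delta$ is at most $4\Delta$. Hence every selection satisfies

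$$\sum_{\text{edges }pp'\subset Q_0}\|\xi(p)-\xi(p')\|\ \ge\ \frac{|Q_0|}{128\,h}\sum_{k\in\mathcal K(h)}a_k\ \ge\ c'\,|Q_0|\,\frac{\sigma(h)}{h} \tag{6.3}$$

for small $h$. The last inequality holds because $\mathcal K(h)$ then contains all $k$ with $k_1\le k\le\log(1/h)/(3\log M)$. There are at most $4|Q_0|/h^2$ edges, so taking expectations proves the first assertion.

Finally, let $\xi$ be a measurable selection in case (ii). Integrating (6.3) over $y\in[0,h)^2$ gives

$$\sum_{i=1}^2\int_{\{p\,\mid\,p,\ p+he_i\in Q_0\}}|\xi(p+he_i)-\xi(p)|\,dp\ \ge\ c'\,|Q_0|\,h\,\sigma(h),$$

where $e_1,e_2$ are the unit vectors. For a function of bounded variation, the left-hand side is $O(h)$. Since $\sigma(h)\to\infty$, $\xi$ does not have bounded variation. □

**Comments.** Case (i) shows that the logarithm in Theorem 3.2 is optimal under (1.1). Case (ii) shows that the structural hypotheses of Theorems 4.3 and 5.1 cannot be dropped. Steps 3 to 5 also apply to the piecewise affine mappings $S_l$, with $k\le l$. So the constant in Proposition 4.2 cannot be bounded in terms of $m$, $n$ and $L$ alone.

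Two questions are not settled here. The first is the optimal modulus for general closed multifunctions between Euclidean spaces, which lies between those of Theorem 6.1(ii) and Theorem 3.2. The second is whether (1.3) holds under the hypotheses of Theorem 5.1.

## References

[1] Alon, N., Karp, R. M., Peleg, D., and West, D. A graph-theoretic game and its application to the $k$-server problem. *SIAM J. Comput. 24* (1995), 78–100.

[2] Bartal, Y. Probabilistic approximation of metric spaces and its algorithmic applications. In *Proc. 37th FOCS* (1996), 184–193.

[3] Bates, S., Johnson, W. B., Lindenstrauss, J., Preiss, D., and Schechtman, G. Affine approximation of Lipschitz functions and nonlinear quotients. *Geom. Funct. Anal. 9* (1999), 1092–1127.

[4] Bressan, A., and Colombo, G. Extensions and selections of maps with decomposable values. *Studia Math. 90* (1988), 69–86.

[5] Buchbinder, N., Naor, J., and Schwartz, R. Simplex partitioning via exponential clocks and the multiway cut problem. In *Proc. 45th STOC* (2013), 535–544.

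[6] Chistyakov, V. V. Selections of bounded variation. *J. Appl. Anal. 10* (2004), 1–82.

[7] David, G. Morceaux de graphes lipschitziens et intégrales singulières sur une surface. *Rev. Mat. Iberoamericana 4* (1988), 73–114.

[8] Dontchev, A. L. An inverse function theorem for metrically regular mappings. arXiv:math/0209222, 2002.

[9] Dontchev, A. L., and Rockafellar, R. T. Characterizations of strong regularity for variational inequalities over polyhedral convex sets. *SIAM J. Optim. 6* (1996), 1087–1105.

[10] van den Dries, L. *Tame Topology and O-minimal Structures.* Cambridge University Press, Cambridge, 1998.

[11] Drusvyatskiy, D., Ioffe, A. D., and Lewis, A. S. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim. 26* (2016), 513–534.

[12] Fryszkowski, A. Continuous selections for a class of non-convex multivalued maps. *Studia Math. 76* (1983), 163–174.

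[13] Jones, P. W. Lipschitz and bi-Lipschitz functions. *Rev. Mat. Iberoamericana 4* (1988), 115–121.

[14] Klatte, D., Kruger, A., and Kummer, B. From convergence principles to stability and optimality conditions. *J. Convex Anal. 19* (2012), 1043–1072.

[15] Klatte, D., and Kummer, B. *Nonsmooth Equations in Optimization.* Kluwer, Dordrecht, 2002.

[16] Kumabe, S., and Yoshida, Y. Lipschitz continuous algorithms for graph problems. In *Proc. 64th FOCS* (2023).

[17] Kurdyka, K. On a subanalytic stratification satisfying a Whitney property with exponent 1. In *Real Algebraic Geometry*, Lecture Notes in Math. 1524. Springer, Berlin, 1992, 316–322.

[18] Lee, J. R., and Naor, A. Extending Lipschitz functions via random metric partitions. *Invent. Math. 160* (2005), 59–95.

[19] Nash, J. $C^1$ isometric imbeddings. *Ann. of Math. 60* (1954), 383–396.

[20] Parusiński, A., and Rainer, A. Selections of bounded variation for roots of smooth polynomials. *Selecta Math. 26* (2020), article 13.

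[21] Robinson, S. M. Strongly regular generalized equations. *Math. Oper. Res. 5* (1980), 43–62.

[22] Schioppa, A. Unrectifiable normal currents in Euclidean spaces. arXiv:1608.01635, 2016.
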